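\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Short Proofs for Stochastic Sequential Feedback Optimization under Time-Varying Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic sequential feedback optimization (S2FO) algorithm of Huang and Grammatico, which steers a nonlinear plant toward the minimizer of a drifting expected cost. We give short, self-contained proofs of its three guarantees: dynamic regret, tracking, and almost-sure convergence. The principal simplification concerns the last. Its hypotheses force the operating condition to approach a deterministic point, so the theorem can be proved one sample path at a time, without supermartingales or Wasserstein duality, and under weaker assumptions. The same preliminary estimates give the regret bound with its original constants and reduce tracking to one scalar recursion. An example shows that the printed step-size condition for tracking lacks a factor, without which the error can equal the diameter of the input set.
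\end{abstract}

\begin{IEEEkeywords}
Feedback optimization, almost-sure convergence, dynamic regret, tracking.
\end{IEEEkeywords}

\section{Introduction}
A plant can be brought to an efficient equilibrium by running a gradient method on its measured output. This approach is called feedback optimization~\cite{hauswirth}. When the environment is random and its law drifts, the equilibrium of least expected cost moves, and the controller has to follow it while the plant is still in a transient.

Wind farms are one instance. The best turbine settings depend on the inflow, and the steady-state sensitivity of the flow model is expensive to evaluate. Sequential feedback optimization approximates this sensitivity by linearizing the model at the current state~\cite{sfo,hybrid}. Huang and Grammatico~\cite{source} extended the method to random operating conditions under the name S2FO. They obtained a regret bound, a tracking bound, and almost-sure convergence.

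Each of these guarantees has a standard line of proof. Dynamic regret is bounded by telescoping squared distances~\cite{zinkevich}, and tracking error by perturbing a contraction~\cite{inexact}. Almost-sure convergence is usually deduced from the Robbins--Siegmund theorem~\cite{rs}, after showing that the bias of the gradient estimate is summable against the step sizes. The analysis in~\cite{source}, which is the only one of S2FO that we know, follows these lines.

Our starting point is that the last argument is unnecessary here. The samples are independent, and the drift hypothesis bounds the distance between consecutive \emph{samples}. Two independent random vectors can be close only if both are nearly constant. The noise therefore vanishes, and there is no need to average it.

Our contributions are the following.
\begin{itemize}
\item We prove almost-sure convergence from Jensen's inequality and an elementary fact about sequences. The step sizes need not be monotone or square summable, and the drift condition needs no weights.
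\item We derive the regret and tracking bounds from the same two preliminary lemmas. No result of~\cite{source,sfo,hybrid} is assumed.
\item We identify a factor that appears in the step-size condition of~\cite{sfo,hybrid} but not in that of~\cite{source}. We prove the tracking statement under both conditions and show by example why the factor matters.
\end{itemize}

\section{Problem Formulation and Algorithm}
As in the theorems of~\cite{source}, the measured output is the state of the plant
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t,\theta_t),\qquad y_t=x_t\in\mathbb R^n .
\end{equation}
Inputs lie in a compact convex set $\U\subset\mathbb R^p$ on which $\|u\|\le R$. The operating condition $\theta_t\in\Theta\subseteq\mathbb R^d$ has law $P_t$, with finite first moment.

Norms are Euclidean or induced. For a map of several arguments, Lipschitz constants refer to the sum of the norms of the increments. Derivatives in $u$ are taken within the affine hull of $\U$, which does not alter the projected iterates.

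\subsection{Steady States and Expected Cost}
Write $h(u,\theta)$ for the fixed point of $f(\cdot,u,\theta)$. Given a cost $J$, put
\[
\tilde J(u,\theta):=J(u,h(u,\theta)),\qquad F_t(u):=\E\,\tilde J(u,\theta_t),
\]
and let $u_t^\star$ minimize $F_t$ over $\U$. The symbol $\nabla\tilde J$ denotes the gradient in $u$. Assumptions~\ref{a:plant}--\ref{a:noise} below follow from the assumptions with the same numbers in~\cite{source}.

\begin{assumption}\label{a:plant}
The Jacobians satisfy $\|\nabla_xf\|\le\rho_f<1$ and $\|\nabla_uf\|\le G_u^f$, and have Lipschitz constants $L_{f,x}$ and $L_{f,u}$, respectively. The map $h$ is $L_{h,u}$-Lipschitz in $u$ and $L_{h,\theta}$-Lipschitz in $\theta$.
\end{assumption}

\begin{assumption}\label{a:cost}
The gradients $\nabla_uJ$ and $\nabla_yJ$ have bounds $G_u^J$ and $G_y^J$ and Lipschitz constants $L_{J,u}$ and $L_{J,y}$. Each function $J(\cdot,y)$ is $\mu_J$-strongly convex.
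\end{assumption}

\subsection{The S2FO Iteration}
Let $H:=(I-\nabla_xf)^{-1}\nabla_uf$. From given $x_0$ and $u_0\in\U$, with deterministic step sizes $\alpha_t>0$, S2FO couples \eqref{eq:plant} with
\begin{align*}
g_t&=\nabla_uJ(u_t,x_t)+H(x_t,u_t,\theta_t)^\top\nabla_yJ(u_t,x_t),\\
u_{t+1}&=\Pi_\U(u_t-\alpha_tg_t).
\end{align*}

\begin{assumption}\label{a:indep}
For $t\ge1$, the sample $\theta_t$ is independent of $(u_t,\theta_1,\dots,\theta_{t-1})$.
\end{assumption}

\subsection{Comparison with Closely Related Proofs}
\paragraph*{Almost-sure convergence}
The proof in~\cite{source} controls the drift of $\nabla F_t$ by Kantorovich--Rubinstein duality. It then estimates two weighted double sums, separates the gradient error into a bias and a martingale difference, and applies~\cite{rs}. Lemma~\ref{l:limit} lets us omit all of these steps. Its underlying principle, that a limit of independent variables is constant, is classical. So is the fact about sequences that we use, see~\cite[Sec.~2.2]{polyak}. Our contribution is to observe that they suffice.

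\paragraph*{Tracking}
The proof in~\cite{source} imports a contraction estimate from~\cite{sfo}. It follows three error sequences through matrix powers and a double convolution. We prove the contraction directly and combine two errors into one scalar. Such weighted sums are customary for singularly perturbed systems~\cite{saberi}. Carnevale et al.~\cite{carnevale} use the same two errors for plants whose steady state does not depend on the noise.

\paragraph*{Regret and preliminary estimates}
For regret we keep the route of~\cite{source}, which goes back to Zinkevich~\cite{zinkevich}, and only shorten it. The recursion for the output mismatch and the splitting of the gradient error also come from~\cite{source,sfo}. We carry out that splitting at an arbitrary steady state, so that one estimate serves all three theorems.

\section{Main Results}
Theorems~\ref{t:regret}, \ref{t:track}, and~\ref{t:as} below contain Theorems III.4, III.5, and III.7 of~\cite{source}, respectively. All proofs are in the Appendix. We write
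\begin{gather*}
e_t:=\|x_t-h(u_t,\theta_t)\|,\\
B_t:=\E\|\theta_{t+1}-\theta_t\|,\qquad D_t:=\|u_{t+1}^\star-u_t^\star\|,
\end{gather*}
and use the constants
\begin{align*}
\ell&:=\frac{G_u^f}{1-\rho_f},& C&:=\frac{L_{f,u}+\ell L_{f,x}}{1-\rho_f},\\
C_1&:=L_{h,u}L_{J,y}+G_y^JC,& \bar L&:=L_{J,u}+C_1,\\
K_u&:=C_1+\bar LL_{h,u},& K_\theta&:=C_1+\bar LL_{h,\theta},
\end{align*}
together with $G:=G_u^J+\ell G_y^J$. The constants $C$, $C_1$, and $\bar L$ are those of~\cite{source}.

\subsection{Preliminary Results}\label{s:pre}
The next two lemmas hold on every sample path. The first compares $g_t$ with the exact gradient at any steady state.

\begin{lemma}\label{l:compare}
Let Assumptions~\ref{a:plant} and~\ref{a:cost} hold. Then $\|\nabla_uh\|\le\ell$, and $g_t$ and $\nabla\tilde J$ are bounded by $G$. For all $v\in\U$ and $\vartheta\in\Theta$,
\begin{equation}\label{eq:split}
g_t=\nabla\tilde J(v,\vartheta)+\nabla_uJ(u_t,x_t)-\nabla_uJ(v,x_t)+r,
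\end{equation}
where $\|r\|\le\bar Le_t+K_u\|u_t-v\|+K_\theta\|\theta_t-\vartheta\|$.
\end{lemma}

The second describes one step of the plant and of the controller.

\begin{lemma}\label{l:step}
Let Assumptions~\ref{a:plant} and~\ref{a:cost} hold. Then
\begin{equation}\label{eq:P}
e_{t+1}\le\rho_fe_t+L_{h,u}G\alpha_t+L_{h,\theta}\|\theta_{t+1}-\theta_t\|,
\end{equation}
and, for all $v\in\U$ and $\vartheta\in\Theta$,
\begin{multline}\label{eq:Q}
\|u_{t+1}-v\|^2\le\|u_t-v\|^2-2\alpha_t\nabla\tilde J(u_t,\vartheta)^\top(u_t-v)\\
+4R\alpha_t\big(\bar Le_t+K_\theta\|\theta_t-\vartheta\|\big)+\alpha_t^2G^2 .
\end{multline}
\end{lemma}

Since $h$ is Lipschitz and each $\theta_t$ is integrable, \eqref{eq:P} shows that $\E e_t<\infty$. Since $\nabla\tilde J$ is bounded, dominated convergence gives $\nabla F_t(u)=\E\,\nabla\tilde J(u,\theta_t)$.

\subsection{Expected Dynamic Regret}\label{s:regret}
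Put $\mathrm{reg}(T):=\sum_{t=1}^T(F_t(u_t)-F_t(u_t^\star))$, and let $\Delta_T:=\sum_{t=1}^{T-1}D_t$ and $V_T:=\sum_{t=1}^{T-1}B_t$.

\begin{theorem}\label{t:regret}
Let Assumptions~\ref{a:plant}--\ref{a:indep} hold, with every $F_t$ convex and $\alpha_t\equiv\alpha$. Then, for all $T\ge1$,
\begin{multline*}
\E\,\mathrm{reg}(T)\le\frac{4R^2+4R\Delta_T}{2\alpha}+\frac{\alpha G^2T}{2}\\
+\frac{2R\bar L}{1-\rho_f}\big(\E e_1+L_{h,u}\alpha GT+L_{h,\theta}V_T\big).
\end{multline*}
\end{theorem}

This is the bound of~\cite{source}, where $L_{h,u}$ and $L_{h,\theta}$ are called $C_u$ and $C_\theta$, and the expectation on $e_1$ is left implicit.

\subsection{Instantaneous Tracking Error}\label{s:track}
The tracking bound involves the size of the gradient noise.

\begin{assumption}\label{a:noise}
For all $t\ge1$ and $u\in\U$, we have $\E\|\nabla\tilde J(u,\theta_t)-\nabla F_t(u)\|^2\le\sigma_g^2$.
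\end{assumption}

For a constant step size $\alpha$, set $C_2:=L_{J,u}+L_{h,u}L_{J,y}$ and
\begin{gather*}
s:=\sqrt{1-2\alpha\mu_J+\alpha^2L_{J,u}^2},\qquad q:=s+\alpha K_u,\\
M:=\begin{bmatrix}s+\alpha C_1&\alpha C_2\\ G_u^f&\rho_f\end{bmatrix}.
\end{gather*}
The condition printed in~\cite{source} is that the spectral radius $\rho(M)$ be less than one. The condition in~\cite[Lemma~3.4]{sfo} and~\cite[Lemma~2]{hybrid} is $\rho(M^+)<1$, where $M^+$ is $M$ with $C_1$ replaced by
\[
C_1^+:=L_{h,u}L_{J,y}+(1+L_{h,u})G_y^JC .
\]
By Lemma~\ref{l:compare}, $h$ is $\ell$-Lipschitz in $u$. We may thus take $L_{h,u}\le\ell$, since lowering $L_{h,u}$ preserves both conditions.

\begin{theorem}\label{t:track}
Let Assumptions~\ref{a:plant}--\ref{a:noise} hold and $\alpha_t\equiv\alpha$. The estimate
\begin{multline}\label{eq:track}
\E\|u_t-u_t^\star\|\le\kappa\lambda^{t-1}+C_\alpha\alpha^2+C_\sigma\alpha\sigma_g\\
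+\sum_{k=1}^{t-1}\lambda^{t-1-k}(C_DD_k+C_BB_k)
\end{multline}
is valid for all $t\ge1$ in each of the following cases.
\begin{enumerate}
\item[(i)] If $q<1$, as is the case whenever $\rho(M^+)<1$, it holds for every $\lambda\in(\max\{q,\rho_f\},1)$. With $w:=\alpha\bar L/(\lambda-\rho_f)$, the constants are
\begin{gather*}
\kappa=2R+w\,\E e_1,\qquad C_D=1,\qquad C_B=wL_{h,\theta},\\
C_\alpha=\frac{\bar LL_{h,u}G}{(\lambda-\rho_f)(1-\lambda)},\qquad C_\sigma=\frac1{1-\lambda}.
\end{gather*}
\item[(ii)] If $\rho(M)<1$, it holds for every $\lambda<1$ close enough to one, with some positive constants independent of $t$.
\end{enumerate}
In either case, if $D_t\le\bar\Delta$ and $B_t\le\bar B$ for all $t$, then
\[
\limsup_{t\to\infty}\E\|u_t-u_t^\star\|\le\frac{C_D\bar\Delta+C_B\bar B}{1-\lambda}+C_\alpha\alpha^2+C_\sigma\alpha\sigma_g .
\]
\end{theorem}

\begin{remark}
Part (ii) is the statement printed in~\cite{source}. Its constants are chosen after $\alpha$, so it permits the trivial choice $C_\alpha\alpha^2=\diam\U$. The quantitative content is in part (i). We make the trivial choice only when $q\ge1$, and Section~\ref{s:example} shows that the diameter can then be attained.
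\end{remark}

\subsection{Almost-Sure Convergence with Diminishing Step Sizes}\label{s:as}
In~\cite{source}, the step sizes are nonincreasing, square summable, and not summable, and the drift satisfies $\sum_t(\alpha_1+\dots+\alpha_t)B_t<\infty$. We need only the following consequences.

\begin{assumption}\label{a:step}
The step sizes satisfy $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.
\end{assumption}

\begin{assumption}\label{a:drift}
The drift satisfies $\sum_tB_t<\infty$.
\end{assumption}

\begin{lemma}\label{l:limit}
Under Assumptions~\ref{a:indep} and~\ref{a:drift}, there is a deterministic point $\theta_\infty$ such that $\theta_t\to\theta_\infty$ almost surely and $P_t\to\delta_{\theta_\infty}$ in the Wasserstein metric $W_1$.
\end{lemma}

As in~\cite{source}, the $W_1$-limit $P_\infty$ of $(P_t)$ is taken to be a law on $\Theta$, which is automatic for closed $\Theta$. By the lemma, the limiting cost is
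\[
F_\infty(u):=\E_{\theta\sim P_\infty}\tilde J(u,\theta)=\tilde J(u,\theta_\infty).
\]

\begin{theorem}\label{t:as}
Let Assumptions~\ref{a:plant}--\ref{a:indep}, \ref{a:step}, and~\ref{a:drift} hold. If $F_\infty$ is $\mu_\infty$-strongly convex on $\U$, with minimizer $u_\infty^\star$, then $u_t\to u_\infty^\star$ almost surely.
\end{theorem}

For example, with $\alpha_t=t^{-a}$ and $B_t$ of order $t^{-\beta}$, the theorem covers all $a\in(0,1]$ and $\beta>1$. The hypotheses of~\cite{source} require $a\in(1/2,1]$ and $\beta>2-a$. Lemma~\ref{l:limit} also shows that neither version covers persistent randomness in the operating condition.

\section{Numerical Example}\label{s:example}
We give a scalar system with no noise and no drift for which $\rho(M)<1$, yet the tracking error always equals $\diam\U$. The proofs do not depend on it.

Let $\Theta$ be a single point, let $\U=[0,b]$ with $0<b\le1$, and take
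\begin{align*}
f(x,u)&=0.1u+10^{-3}\big(\cos(x+u)-1\big),\\
J(u,y)&=\tfrac12u^2-u\sin y+700y-70u .
\end{align*}
The assumptions hold with $\rho_f=L_{f,x}=L_{f,u}=10^{-3}$, $G_u^f=0.101$, $L_{h,u}=\ell=101/999$, $\mu_J=L_{J,u}=L_{J,y}=1$, and $G_y^J=701$. Hence $C_1<0.874$ and $C_2<1.102$, so that $C_1+0.11C_2<1$. For every $\alpha\in(0,1]$ we have $s=1-\alpha$, and the nonnegative matrix $M$ strictly decreases both coordinates of $(1,0.11)^\top$. Thus $\rho(M)<1$.

Differentiating $h=f(h,u)$ at $h(0)=0$ gives $h'(0)=0.1$ and $h''(0)=-0.00121$. The cost $F(u)=J(u,h(u))$ therefore has $F'(0)=0$ and
\[
F''(0)=1-2h'(0)+700h''(0)=-0.047 .
\]
Choose $b$ so small that $F$ is strictly decreasing on $\U$. Then $u_t^\star=b$, whereas the closed loop started at $x_0=u_0=0$ never moves. The error is $b=\diam\U$ for all $t$ and all $\alpha\in(0,1]$.

\section{Conclusion}
The guarantees for S2FO follow from one gradient comparison and elementary one-step inequalities. For almost-sure convergence, independence and summable drift make the limiting problem deterministic, and the rest of the argument is pathwise. Convergence under persistent noise would require a drift condition on the laws instead of the samples, and is not addressed here.

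\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proofs in Section~\ref{s:pre}}
\subsubsection*{Proof of Lemma~\ref{l:compare}}
The identity $H=(\nabla_xf)H+\nabla_uf$ gives $\|H\|\le\ell$, and so $\|g_t\|\le G$. Subtracting this identity at two points at distance $\delta$, where the values are $H$ and $H'$, gives
\[
\|H-H'\|\le\rho_f\|H-H'\|+(\ell L_{f,x}+L_{f,u})\delta .
\]
Hence $\|H-H'\|\le C\delta$.

Let the two points be $(x_t,u_t,\theta_t)$ and $(x',v,\vartheta)$, with $x':=h(v,\vartheta)$. Implicit differentiation of $h=f(h,u,\theta)$ shows that $H'=\nabla_uh(v,\vartheta)$. Thus $\|H'\|\le\min\{\ell,L_{h,u}\}$, and
\[
\nabla\tilde J(v,\vartheta)=\nabla_uJ(v,x')+H'^\top\nabla_yJ(v,x')
\]
has norm at most $G$. The remainder in \eqref{eq:split} is
\begin{align*}
r={}&\nabla_uJ(v,x_t)-\nabla_uJ(v,x')+(H-H')^\top\nabla_yJ(u_t,x_t)\\
&+H'^\top\big(\nabla_yJ(u_t,x_t)-\nabla_yJ(v,x')\big).
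\end{align*}
Its norm is at most $L_{J,u}\|x_t-x'\|+C_1\delta$, which equals
\[
\bar L\|x_t-x'\|+C_1\|u_t-v\|+C_1\|\theta_t-\vartheta\| .
\]
Now use $\|x_t-x'\|\le e_t+L_{h,u}\|u_t-v\|+L_{h,\theta}\|\theta_t-\vartheta\|$.
\hfill$\blacksquare$

\subsubsection*{Proof of Lemma~\ref{l:step}}
The map $f(\cdot,u_t,\theta_t)$ is a $\rho_f$-contraction that fixes $h(u_t,\theta_t)$, so $\|x_{t+1}-h(u_t,\theta_t)\|\le\rho_fe_t$. The Lipschitz bounds on $h$ and $\|u_{t+1}-u_t\|\le\alpha_tG$ then give \eqref{eq:P}.

Since the projection is nonexpansive,
\[
\|u_{t+1}-v\|^2\le\|u_t-v\|^2-2\alpha_tg_t^\top(u_t-v)+\alpha_t^2G^2 .
\]
Lemma~\ref{l:compare}, applied at $(u_t,\vartheta)$, bounds $\|g_t-\nabla\tilde J(u_t,\vartheta)\|$ by $\bar Le_t+K_\theta\|\theta_t-\vartheta\|$. As $\|u_t-v\|\le2R$, this proves \eqref{eq:Q}.
\hfill$\blacksquare$

\subsection{Proofs in Section~\ref{s:regret}}
\subsubsection*{Proof of Theorem~\ref{t:regret}}
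Take $v=u_t^\star$ and $\vartheta=\theta_t$ in \eqref{eq:Q}. By independence and convexity,
\begin{align*}
\E\big[\nabla\tilde J(u_t,\theta_t)^\top(u_t-u_t^\star)\big]
&=\E\big[\nabla F_t(u_t)^\top(u_t-u_t^\star)\big]\\
&\ge\E\big[F_t(u_t)-F_t(u_t^\star)\big].
\end{align*}
Sum over $1\le t\le T$. Replacing $u_t^\star$ by $u_{t+1}^\star$ changes $\|u_{t+1}-u_t^\star\|^2$ by at most $4RD_t$, so telescoping gives
\[
2\alpha\,\E\,\mathrm{reg}(T)\le4R^2+4R\Delta_T+\alpha^2G^2T+4R\alpha\bar LS,
\]
where $S:=\sum_{t=1}^T\E e_t$. Summing \eqref{eq:P} over $1\le t<T$ gives
\[
S\le\E e_1+\rho_fS+L_{h,u}\alpha GT+L_{h,\theta}V_T .
\]
Solve for $S$ and substitute.
\hfill$\blacksquare$

\subsection{Proofs in Section~\ref{s:track}}
\subsubsection*{Proof of Theorem~\ref{t:track}}
Let $v=u_t^\star$. Expanding the square and using Assumption~\ref{a:cost},
\[
\big\|u_t-v-\alpha\big(\nabla_uJ(u_t,x_t)-\nabla_uJ(v,x_t)\big)\big\|\le s\|u_t-v\|.
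\]
First-order optimality reads $v=\Pi_\U(v-\alpha\nabla F_t(v))$. Nonexpansiveness and \eqref{eq:split} with $\vartheta=\theta_t$ therefore give
\begin{multline*}
\|u_{t+1}-v\|\le q\|u_t-v\|+\alpha\bar Le_t\\
+\alpha\|\nabla\tilde J(v,\theta_t)-\nabla F_t(v)\| .
\end{multline*}
The last term has mean at most $\alpha\sigma_g$. For (i), add $w$ times \eqref{eq:P} and note that $\alpha\bar L+w\rho_f=\lambda w$. The scalar $Z_t:=\E\|u_t-u_t^\star\|+w\,\E e_t$ then satisfies
\[
Z_{t+1}\le\lambda Z_t+D_t+wL_{h,\theta}B_t+wL_{h,u}G\alpha+\alpha\sigma_g .
\]
Iterating proves \eqref{eq:track} with the stated constants.

If $\rho(M^+)<1$, the characteristic polynomial of $M^+$ is positive on $[1,\infty)$. Since $K_u=C_1^++C_2L_{h,u}\le C_1^++C_2\ell$,
\[
0<\frac{\det(I-M^+)}{1-\rho_f}=1-s-\alpha(C_1^++C_2\ell)\le1-q .
\]
This completes (i). Part (ii) follows from (i) when $q<1$, and from $\|u_t-u_t^\star\|\le\diam\U$ otherwise. The bound on the upper limit follows by summing the geometric series in \eqref{eq:track}.
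\hfill$\blacksquare$

\subsection{Proofs in Section~\ref{s:as}}
\subsubsection*{Proof of Lemma~\ref{l:limit}}
Let $m_t:=\E\theta_t$. As $\theta_{t+1}$ is independent of $\theta_t$, two applications of Jensen's inequality give
\[
\|m_t-m_{t+1}\|\le\E\|\theta_t-m_{t+1}\|\le B_t .
\]
Thus $m_t$ converges to a point $\theta_\infty$, and $\sum_t\|\theta_t-m_{t+1}\|$ has finite mean. It follows that $\theta_t\to\theta_\infty$ almost surely, and that $W_1(P_t,\delta_{\theta_\infty})=\E\|\theta_t-\theta_\infty\|\to0$.
\hfill$\blacksquare$

\subsubsection*{Proof of Theorem~\ref{t:as}}
A nonnegative sequence $(a_t)$ tends to zero if, for all large $t$,
\begin{equation}\label{eq:seq}
a_{t+1}\le(1-\gamma_t)a_t+o(\gamma_t),
\end{equation}
where $0<\gamma_t\le1$ and $\sum_t\gamma_t=\infty$. Indeed, for each $\eta>0$ we eventually have $a_{t+1}-\eta\le(1-\gamma_t)(a_t-\eta)$. The tail products of the factors $1-\gamma_t$ vanish, so $\limsup a_t\le\eta$.

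Fix a sample path on which $\theta_t\to\theta_\infty$. By \eqref{eq:P}, the sequence $(e_t)$ satisfies \eqref{eq:seq} with $\gamma_t=1-\rho_f$. Hence $e_t\to0$.

Now let $a_t:=\|u_t-u_\infty^\star\|^2$. Strong convexity and $F_\infty(u_t)\ge F_\infty(u_\infty^\star)$ give $2\nabla F_\infty(u_t)^\top(u_t-u_\infty^\star)\ge\mu_\infty a_t$. Taking $v=u_\infty^\star$ and $\vartheta=\theta_\infty$ in \eqref{eq:Q}, we obtain
\[
a_{t+1}\le(1-\mu_\infty\alpha_t)a_t+o(\alpha_t).
\]
This is \eqref{eq:seq} with $\gamma_t=\mu_\infty\alpha_t$, so $u_t\to u_\infty^\star$. By Lemma~\ref{l:limit}, such paths have probability one.
\hfill$\blacksquare$

\end{document}
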